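# A Counting Proof of a Data-Rate Bound for Distributed Gradient Descent, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Philip, Alpcan, Jin and Palaniswami used entropy power to bound the mean-square convergence exponent of consensus-based gradient descent for quadratic network utility maximisation over finite-rate links. We replace their argument by a union bound over cubes, which asks of the initial state only that it have a density. Their paper uses one recursion to define the quantised algorithm and another in the proof. For the recursion in the proof, we obtain their bound for every weight matrix $W$ and every quantisation scheme. For the quantised algorithm itself, with each agent storing its own state exactly, the count is one-dimensional. It gives the bound whenever $|\det W|\le\prod_iW_{ii}$, as holds for the weights they propose. For every other $W$, some problem data and some optimum achieving scheme violate the bound. For any $W$, however, a scheme fixed independently of the utilities' linear coefficients obeys the bound for almost every choice of those coefficients.

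## I. INTRODUCTION

Agents that optimise a shared objective over digital links can exchange only finitely many symbols per iteration. In traffic coordination and other real-time applications, it matters how much this limits their speed of convergence.

Philip et al. [1] address the question for a quadratic network utility maximisation (NUM) problem. Their main result, [1, Theorem 2], bounds the error decay exponent from below in terms of the utilities, the weight matrix and the link rates. This paper derives that bound from one observation. Each message history can bring only a small volume of initial states close to the limit point, and the number of histories is limited.

### A. Contributions

We give a short proof that uses no information theory and assumes neither finite entropy nor convergence of the quantised iteration. The initial state must have a density. The whole proof is in Section III-B.

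A discrepancy in [1] affects what can be proved. The quantised algorithm is defined by [1, (10)], but the step [1, (18)] substitutes the unquantised update for it. We treat both recursions.

- For the recursion used in that proof, even with an arbitrary message-dependent term added, the bound holds for every $W$ (Theorem 1(a)).
- For the quantised algorithm with exact local states, we prove a bound for each agent. It implies the bound of [1] when $|\det W|\le\prod_iW_{ii}$ (Theorem 1(b)).
- For that algorithm, every $W$ violating this condition admits a counterexample (Theorem 2). The unrestricted statement is therefore false for it.
- With the scheme and all other data fixed, such failures occur only for a null set of linear utility coefficients (Theorem 3).

Theorems 2 and 3 delimit the statement and play no part in the proof of Theorem 1.

### B. Literature Review

The only earlier proof of the bound that we know is the one in [1]. It follows the entropy-power method of Nair and Evans [2], which Nekouei et al. [3], [4] applied to primal-dual algorithms. In [4], the bounds already involve only the diagonal part of the dynamics, and the primal and dual blocks are bounded through their incoming rates. Theorem 1(b) is a single-agent analogue of those results.

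Comparing a volume with a number of messages is a standard idea in control under communication constraints [5], [6]. Nair and Evans [7] reduced exponential stabilisation from a random initial state to a quantisation problem. Our Lemma 1 combines that reduction with a crude form of the classical $m^{-2/n}$ distortion bound for $m$-point quantisers in $\mathbb R^n$ [8]. We prove it directly and claim no novelty for the idea.

Kawan and Yüksel [9] developed volume arguments for stochastic nonlinear systems, and Garcia, Kawan and Yüksel [10] refined them by restricting to subsets of coordinates. Those arguments use spanning sets and bounded densities, and concern other notions of stability. Lin, Kostina and Hassibi [11] give worst-case converses for quantised gradient methods with a central server. None of the results of [1]–[11] is used in our proofs.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. Logarithms are natural and $\log0=-\infty$. A lower bound equal to $-\infty$ holds trivially.

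Section II sets up the model, and Section III states and proves the bound. Section IV determines its range of validity. Section V gives a numerical example, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Communication Graph and Weights

There are $N\ge2$ agents on a fixed, connected, undirected graph. The weight matrix $W$ is doubly stochastic. For $i\ne j$, the entry $W_{ij}$ is positive exactly when $i$ and $j$ are neighbours. The explicit choice proposed in [1] is

$$W=I-L/N,\tag{1}$$

where $L$ is the graph Laplacian. We do not restrict attention to this choice.

### B. The Optimisation Problem

The agents maximise $\sum_i\left(\tfrac12a_ix^2+c_ix\right)$ over $x\in\mathbb R$, where $a_i\le0$. For a step-size $\alpha>0$, put

$$d_i=1+\alpha a_i,\qquad B=\operatorname{Diag}(d_1,\dots,d_N)\,W.$$

With perfect communication, the vector of estimates follows $x(k+1)=Bx(k)+\alpha c$. Its fixed point is

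$$x^*=\alpha(I-B)^{-1}c.\tag{2}$$

Throughout, we assume that every $d_i$ is positive and that some $a_i$ is nonzero. Both assumptions are implicit in [1], whose theorem involves $\log d_i$ and the inverse in (2).

Under these assumptions, $B$ has spectral radius below one. Indeed, suppose $Bv=\lambda v$ with $v\neq0$ and $|\lambda|\ge1$. At an index $i$ maximising $|v_i|$, the inequality $|v_i|\le d_i\sum_jW_{ij}|v_j|$ forces $d_i=1$ and makes every neighbour a maximiser. By connectivity, all $a_i$ would vanish.

## III. CONVERGENCE UNDER QUANTISED COMMUNICATION

At time $k$, agent $j$ sends agent $i$ a symbol from a finite alphabet $\mathcal A^k_{ji}$, which has a single letter if there is no link. The symbol is a Borel function of the states up to time $k$. Agent $i$ forms a real number $q_{ji}(k)$ as a fixed function of the symbols received so far on that link. These encoders and decoders make up a *quantisation scheme*. The schemes of [1] are the special case $q_{ji}(k)=\mathbb Q^k_{ji}(x_j(k))$.

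Define the link rates, incoming rates and total rate by

$$r_{ji}=\limsup_{k\to\infty}\frac1k\sum_{t<k}\log|\mathcal A^t_{ji}|,\qquad R_i=\sum_{j\ne i}r_{ji},\qquad R=\sum_iR_i.$$

Before time $k$, agent $i$ can receive at most $M_i(k)=\prod_{t<k}\prod_{j\ne i}|\mathcal A^t_{ji}|$ different message histories. The whole network has at most $M(k)=\prod_iM_i(k)$ histories. Since $\limsup$ is subadditive,

$$\limsup_{k\to\infty}\frac{\log M_i(k)}k\le R_i,\qquad\limsup_{k\to\infty}\frac{\log M(k)}k\le R.\tag{3}$$

The quantised algorithm [1, (10)] is

$$x_i(k+1)=d_i\Big(W_{ii}x_i(k)+\sum_{j\ne i}W_{ij}q_{ji}(k)\Big)+\alpha c_i.\tag{4}$$

Here an agent uses its own state exactly, in keeping with the fact that [1] charges no rate for $j=i$. Remark 3 covers the reading in which this state is also quantised.

The proof in [1] works instead with the case $u=0$ of

$$x(k+1)=Bx(k)+\alpha c+u(k).\tag{5}$$

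We allow $u(k)$ to be any fixed function of the symbols sent up to time $k$. Such a term would not affect the conditional entropies in that proof.

### A. Lower Bound on the Error Decay Exponent

*Definition 1 ([1], [3]):* Let $e(k)=x(k)-x^*$. A scheme is *optimum achieving* if $e(k)\to0$. The *error decay exponent* is

$$\mathrm{EDE}=\liminf_{k\to\infty}\frac1k\log\mathbb E\|e(k)\|^2.$$

For optimum achieving schemes and initial densities of finite entropy, [1, Theorem 2] asserts that

$$\mathrm{EDE}\ \ge\ \frac2N\Big(\sum_{i=1}^N\log(1+\alpha a_i)+\log|\det W|-\sum_{i\ne j}r_{ij}\Big).\tag{6}$$

The right-hand side equals $\frac2N(\log|\det B|-R)$.

**Theorem 1:** *Suppose that $x(0)$ has a density, and fix any quantisation scheme.*

*(a) Under (5), the bound (6) holds for every $W$.*

*(b) Under (4), for every $W$,*

$$\mathrm{EDE}\ \ge\ 2\max_i\big(\log(d_iW_{ii})-R_i\big).\tag{7}$$

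*Consequently, (6) holds under (4) whenever*

$$|\det W|\le\prod_iW_{ii}.\tag{8}$$

### B. Proof of Theorem 1

Both parts are instances of one count.

**Lemma 1:** *Let $y(k+1)=Ay(k)+v(k)$ in $\mathbb R^n$, where $y(0)$ has a density. Suppose that the random sequence $(v(0),\dots,v(k-1))$, which may depend on $y(0)$, takes at most $m_k$ values. Then there is $\delta>0$ such that, for all $k\ge1$ and $y^*\in\mathbb R^n$,*

$$\mathbb E\|y(k)-y^*\|^2\ \ge\ \frac18\left(\frac{\delta\,|\det A|^k}{m_k}\right)^{2/n}.\tag{9}$$

*Proof:* We may assume $\det A\ne0$. Since the density of $y(0)$ is integrable, there is $\delta>0$ such that $\mathbb P(y(0)\in S)\le\frac12$ whenever $\operatorname{vol}S\le\delta$.

Unrolling the recursion gives $y(k)-y^*=A^ky(0)-z$, where $z$ lies in a fixed set of at most $m_k$ points. If $\|y(k)-y^*\|\le\varepsilon$, then $A^ky(0)$ lies in a cube of side $2\varepsilon$ centred at one of these points. Hence $y(0)$ lies in a fixed set of volume at most

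$$m_k(2\varepsilon)^n/|\det A|^k.$$

Choose $\varepsilon$ to make this quantity equal to $\delta$. The error then exceeds $\varepsilon$ with probability at least $\frac12$, so its mean square is at least $\varepsilon^2/2$. This is (9). □

For (a), apply the lemma to (5) with $n=N$, $A=B$, $y^*=x^*$ and $m_k=M(k)$. Take logarithms, divide by $k$ and use (3). The result is (6).

For (b), apply the lemma to the scalar recursion (4) with $n=1$, $A=d_iW_{ii}$, $y^*=x_i^*$ and $m_k=M_i(k)$. This is allowed because the marginal $x_i(0)$ has a density. Since $\|e(k)\|\ge|e_i(k)|$, the same limit gives (7). A maximum is at least the average, so

$$\mathrm{EDE}\ge\frac2N\Big(\sum_i\log d_i+\log\prod_iW_{ii}-R\Big).$$

Under (8), this implies (6). □

*Remark 1:* The proof in [1] uses a conditional maximum-entropy inequality, Jensen's inequality, the transformation rules for conditional differential entropy, and a bound on the entropy removed by the messages. The first and last of these are imported from [2]. The union bound in Lemma 1 replaces all four steps. For algorithm (4), it amounts to adding the lengths of $M_i(k)$ intervals.

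## IV. RANGE OF VALIDITY FOR THE QUANTISED ALGORITHM

This section concerns algorithm (4).

### A. The Condition on the Weight Matrix

*Remark 2:* If $W$ is symmetric and positive semidefinite, then (8) is Hadamard's inequality, whose proof we recall. Each $W_{ii}$ is positive, since a zero diagonal entry would force a zero row. The matrix with entries $W_{ij}/\sqrt{W_{ii}W_{jj}}$ has nonnegative eigenvalues with mean one. Their product, $\det W/\prod_iW_{ii}$, therefore lies in $[0,1]$.

The weights (1) are of this kind on every graph, because

$$v^{\mathsf T}Lv\le\sum_{i<j}(v_i-v_j)^2=N\|v\|^2-\Big(\sum_iv_i\Big)^2\le N\|v\|^2.$$

The next theorem shows that (8) describes exactly the weight matrices for which (6) holds for all problem data and all optimum achieving schemes.

**Theorem 2:** *Suppose that $W$ violates (8), and let $x(0)$ be standard Gaussian. There are $a$ and $\alpha$ as in Section II such that, for every $c$, some optimum achieving scheme for (4) violates (6).*

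*Proof:* Choose $t>0$ so small that $\prod_i(W_{ii}+2t)<|\det W|$. Set

$$\alpha=1,\qquad d_i=\frac t{W_{ii}+2t}\in\big(0,\tfrac12\big],\qquad a_i=d_i-1.$$

Then $|\det B|>t^N$. Use the constant quantisers $q_{ji}(k)=x_j^*$, for which $R=0$. The right-hand side of (6) thus exceeds $2\log t$.

Subtracting $x^*=Bx^*+\alpha c$ from (4) gives $e_i(k+1)=d_iW_{ii}e_i(k)$. Since $0\le d_iW_{ii}\le\min(t,\frac12)$, the scheme is optimum achieving and $\mathrm{EDE}\le2\log t$. □

### B. Schemes Chosen Independently of the Linear Coefficients

The quantisers in Theorem 2 are matched to $x^*$. If the scheme is fixed first, failures are exceptional for every $W$.

**Theorem 3:** *Fix $W$, $a$, $\alpha$, a distribution of $x(0)$ and a quantisation scheme, none of them depending on $c$. Under (4), for Lebesgue-almost every $c\in\mathbb R^N$,*

$$\mathrm{EDE}\ge-2\min_iR_i,$$

*and in particular (6) holds.*

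*Proof:* Choose $i$ minimising $R_i$ and a neighbour $j$ of $i$. Fix every coordinate of $c$ except $c_j$. By (2), $x_i^*$ is an affine function of $c_j$ with slope

$$\gamma=\alpha\sum_{t\ge0}(B^t)_{ij}\ge\alpha B_{ij}>0.$$

For a fixed $x(0)$, the value $x_i(k)$ is determined by the symbols that agent $i$ has received. It therefore takes at most $M_i(k)$ values as $c_j$ varies.

Put $\varepsilon_k=1/(k^2M_i(k))$. The set of $c_j$ for which $|e_i(k)|\le\varepsilon_k$ is covered by $M_i(k)$ intervals of total length $2/(\gamma k^2)$. The iterates are jointly Borel in $(c,x(0))$, so Tonelli's theorem gives

$$\int_{\mathbb R}\sum_{k\ge1}\mathbb P\big(|e_i(k)|\le\varepsilon_k\big)\,dc_j\le\sum_{k\ge1}\frac2{\gamma k^2}<\infty.$$

For almost every $c_j$, these probabilities therefore tend to zero. Then $\mathbb E\|e(k)\|^2\ge\varepsilon_k^2/2$ for all large $k$, and (3) gives $\mathrm{EDE}\ge-2R_i$. By Fubini's theorem, this holds for almost every $c$. Finally, $R_i\le R/N$ and $|\det B|<1$, so (6) follows. □

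*Remark 3:* One can also read [1, (10)] as passing each agent's own state through a finite quantiser. Constant quantisers with outputs $x_j^*$ then give $x(k)=x^*$ for all $k\ge1$. Under this reading, (6) has a counterexample for every nonsingular $W$. Theorem 3 and its proof remain valid, because $x_i(k)$ is still determined by $x_i(0)$, $c_i$ and the received symbols.

## V. NUMERICAL EXAMPLE AND DISCUSSION

The bound (6) can fail for (4) even with ordinary rounding. Take

$$N=2,\qquad W=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix},\qquad a_1=a_2=-1,\qquad\alpha=\tfrac12,\qquad c=0,$$

so that $x^*=0$. Let $x(0)$ be uniform on $(-1,1)^2$, which has finite entropy. Let each link round to the nearest point of $\{0,2\}$, so that $R=2\log2$.

By induction, every message is $0$ and $x(k)=8^{-k}x(0)$. The scheme is therefore optimum achieving, with $\mathrm{EDE}=-\log64$. The right-hand side of (6) is larger:

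$$\log\tfrac14+\log\tfrac12-2\log2=-\log32.$$

Here $|\det W|=\frac12$ and $W_{11}W_{22}=\frac1{16}$, so (8) fails. Once the messages are fixed, the off-diagonal weights in (4) only translate the state. They contribute to $\det W$ but have no effect on volume.

## VI. CONCLUSION

For any initial density, a single union bound proves the inequality of [1] for the recursion analysed there, with no restriction on the weights or the scheme. Applied to one agent at a time, it also proves the inequality for the quantised algorithm with exact local states whenever $|\det W|\le\prod_iW_{ii}$. For all other weight matrices the inequality can fail for that algorithm, although any fixed scheme satisfies it for almost every $c$.
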